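\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Id}{\mathrm{Id}}

\title{A short proof that averaging of control-affine systems\\ up to order four gives their Lie bracket approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Pokhrel and Eisa on control-affine systems with smooth vector fields and bounded, periodic, zero-mean inputs. The theorem states that averaging of order $r\le4$, with the drift carried along unchanged, gives a Lie bracket system of order $r-1$ with explicit coefficients. The original proof quotes general averaging formulas from chronological calculus and expands them. We use none of those formulas. Instead, we differentiate the Volterra series once with respect to the input amplitude. Because the inputs have zero mean, this shows that each of the first four averaging terms is the iterated integral of a single nested bracket. Integration by parts then gives all the published coefficients. As a by-product, the fourth-order term needs one family of integrals in place of three. We also bound the error made by leaving the drift unchanged.
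\end{abstract}

\section{Introduction}

\subsection{Control-affine systems and their Lie bracket systems}
Extremum seeking and motion planning often use fast periodic inputs to steer a system in directions that its control vector fields do not provide directly. A standard model is
\begin{equation}\label{eq:sys}
\dot x=b_0(x)+\sum_{i=1}^m\omega^{p_i}b_i(x)\,u_i(k_i\omega t).
\end{equation}
Here $x\in\mathbb R^n$, $b_0$ is the drift, $p_i\in(0,1)$, the $k_i$ are positive rationals, and the frequency $\omega$ is large. The new directions are iterates of the Lie bracket
\begin{equation}\label{eq:bracket}
[X,Y]=\frac{\partial Y}{\partial x}X-\frac{\partial X}{\partial x}Y.
\end{equation}
An autonomous system built from these brackets to describe the slow motion of \eqref{eq:sys} is called a Lie bracket system (LBS). Its order is the largest number of bracket operations in a term. Limit equations of this type were studied in \cite{KJ,SL}. For extremum seeking, a first-order LBS was given in \cite{Durr} and a second-order LBS in \cite{Labar}. Pokhrel and Eisa \cite[Theorem 4]{PE} gave closed formulas through the third order and proved that, for $r=1,\dots,4$, the LBS of order $r-1$ is the averaged system of order $r$. Later work includes designs with higher-order brackets \cite{GE} and nonsmooth second-order averaging \cite{AES}.

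\subsection{Averaging and the logarithm of the flow}
Averaging in \cite{PE} means taking the formal logarithm of the flow over one period, as in \cite{Sarychev,Vela}. This logarithm is the Magnus series \cite{Magnus}, developed for vector fields in the chronological calculus of \cite{AG}. Other routes to the averaged system use word series \cite{MS} or continuous changes of variables \cite{CCM}, and general error estimates are given in \cite{BLM}. For arbitrary inputs the terms quickly become complicated. A formula in nested commutators is given in \cite{ACC}, and the fourth term is reduced to two summands in \cite{EM}.

The work closest to our argument is Lam's decomposition of time-ordered products into integrals of nested commutators \cite{Lam}, which was applied to the Magnus series in \cite{OR}. As explained in \cite[Section 6]{EGP}, it is an instance of the noncommutative Newton identity \cite[Proposition 3.3]{GKLLRT}. Equation \eqref{eq:newton} below is that identity. Lemma~\ref{lem:main} specializes the known relation between the two kinds of noncommutative power sums in \cite{GKLLRT} to the case where the first one vanishes. Differentiating an evolution operator in a parameter is also classical \cite{Wilcox}. We claim none of these tools as new, and we prove the small part of them that we need.

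\subsection{Motivation and contribution}
The proof in \cite{PE} has two layers. First, it takes from the literature the Lie series for the logarithm, together with explicit formulas for its first four terms \cite{Maggia}. Second, it expands those formulas through Jacobians and multiple sums, using ten auxiliary families of coefficients at order four. The second layer can be shortened by bilinearity, but the first must then still be supplied.

Our contribution is to show that the first layer is unnecessary if the zero-mean condition is used \emph{before} the logarithm is computed. Through order four, the logarithm then contains just one product term, and the Newton identity contains the same product. The two cancel, so a single computation gives all four averaging terms.

The complete proof consists of Lemma~\ref{lem:main} in Section~\ref{sec:avg} and the matching of coefficients in Appendix~\ref{app}. It uses the product rule, Fubini's theorem and the Jacobi identity, and no result from averaging theory. Section~\ref{sec:lbs} states the theorem with all the coefficients of \cite{PE}, along with a shorter formula for them. Proposition~\ref{prop:period}, Corollary~\ref{cor:traj} and two examples describe what the theorem means for trajectories; they are not needed for its proof.

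\section{Preliminaries}

\textbf{Assumptions.} Let $\mathbb D\subset\mathbb R^n$ be open, and write $a_i(\tau)=u_i(k_i\tau)$.
\begin{enumerate}[label=A\arabic*.]
\item The vector fields $b_0,\dots,b_m$ are $C^\infty$ on $\mathbb D$.
\item The functions $a_1,\dots,a_m$ are measurable and bounded, have a common period $T'$, and satisfy $\int_0^{T'}a_i\,d\tau=0$.
\end{enumerate}
For $2\pi$-periodic $u_i$ one can take $T'=2\pi\,\mathrm{LCM}(k_1^{-1},\dots,k_m^{-1})$. These are the assumptions of \cite{PE} without the Lipschitz condition on the inputs. In the time $\tau=\omega t$, system \eqref{eq:sys} becomes
\begin{equation}\label{eq:fast}
\frac{dx}{d\tau}=\frac1\omega b_0(x)+A(\tau)(x),\qquad
A(\tau)=\sum_{i=1}^m\epsilon_i\,a_i(\tau)\,b_i,\qquad \epsilon_i=\omega^{p_i-1}.
\end{equation}
The field $A(\tau)$ is the one denoted by $\epsilon f_\tau$ in \cite{PE}. We put $\epsilon=\max_i\epsilon_i$ and $T=T'/\omega$.

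\medskip\noindent
\textbf{Operator notation.} A vector field $X$ acts on smooth functions by $X\phi=(\partial\phi/\partial x)X$. Products denote compositions of operators, so \eqref{eq:bracket} reads $[X,Y]=XY-YX$. Every operator below is a finite linear combination of fixed products of the $b_i$, with scalar coefficients depending on $\tau$ and $\omega$. Integrals, derivatives and bounds such as $O(\epsilon^q)$ refer to these coefficients. A prime on an operator means $d/d\tau$. All differentiated coefficients are absolutely continuous, and identities between derivatives hold almost everywhere. Series in the indeterminate $\lambda$ are formal, so no convergence is involved.

\medskip\noindent
\textbf{Averaging of order $r$.} The Volterra series, or chronological exponential, of $\lambda A$ is
\begin{equation}\label{eq:S}
S(\tau)=\sum_{q\ge0}\lambda^qS_q(\tau),\qquad S_0=\Id,\qquad
S_{q+1}(\tau)=\int_0^\tau S_q(s)A(s)\,ds.
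\end{equation}

\begin{definition}\label{def:avg}
With $\ln(\Id+Z)=Z-\frac12Z^2+\cdots$, define the averaging terms $\Lambda_q$ by
\begin{equation}\label{eq:log}
\ln S(T')=T'\sum_{q\ge1}\lambda^q\Lambda_q .
\end{equation}
The \emph{$r$-order averaging} of \eqref{eq:sys}, written in the time $t$, is
\begin{equation}\label{eq:avg}
\dot z=b_0(z)+\omega\sum_{q=1}^r\Lambda_q(z).
\end{equation}
\end{definition}

This is the notion used in \cite[Section 3 and Appendix A]{PE}: the logarithm is taken for the oscillating part, and the drift is added afterwards. At this point the $\Lambda_q$ are only differential operators. The next lemma shows, in particular, that the first four are vector fields.

\section{Higher-order averaging via differentiation in the amplitude}\label{sec:avg}

Define time-dependent vector fields by
\begin{equation}\label{eq:W}
W_1(\tau)=\int_0^\tau A(s)\,ds,\qquad
W_{q+1}(\tau)=\int_0^\tau[W_q(s),A(s)]\,ds .
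\end{equation}

\begin{lemma}\label{lem:main}
Under A1--A2, $\displaystyle\Lambda_q=\frac{W_q(T')}{qT'}$ for $q=1,2,3,4$.
\end{lemma}

\begin{proof}
Put $W=\sum_{q\ge1}\lambda^{q-1}W_q$. Then $S'=\lambda SA$ and $W'=A+\lambda(WA-AW)$, so
\[
(SW)'=SA+\lambda(SW)A,\qquad
(\partial_\lambda S)'=SA+\lambda(\partial_\lambda S)A .
\]
The difference $R=\partial_\lambda S-SW$ vanishes at $\tau=0$, and therefore satisfies $R(\tau)=\lambda\int_0^\tau RA\,ds$. By induction on the power of $\lambda$, all its coefficients vanish. That is,
\begin{equation}\label{eq:newton}
qS_q=W_q+S_1W_{q-1}+\dots+S_{q-1}W_1\qquad(q\ge1).
\end{equation}
Now set $\tau=T'$. By A2 we have $S_1=W_1=0$ there, and \eqref{eq:newton} reduces to
\[
W_2=2S_2,\qquad W_3=3S_3,\qquad W_4=4S_4-S_2W_2=4\bigl(S_4-\tfrac12S_2^2\bigr).
\]
Again because $S_1=0$,
\[
\ln S=\lambda^2S_2+\lambda^3S_3+\lambda^4\bigl(S_4-\tfrac12S_2^2\bigr)+O(\lambda^5).
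\]
Comparison with \eqref{eq:log} proves the lemma.
\end{proof}

\begin{remark}
A correction first appears at order five. At $\tau=T'$ we have $5S_5=W_5+S_2W_3+S_3W_2$ and $T'\Lambda_5=S_5-\frac12(S_2S_3+S_3S_2)$, which give $T'\Lambda_5=\frac15W_5+\frac1{60}[W_2,W_3]$.
\end{remark}

The next estimate relates Definition~\ref{def:avg} to actual solutions, drift included. Its proof is the usual Taylor argument; see \cite{AG,BLM} for estimates of this kind.

\begin{proposition}\label{prop:period}
Assume A1--A2, let $1\le r\le4$, and let $K\subset\mathbb D$ be compact. For large $\omega$, the solutions of \eqref{eq:sys} and \eqref{eq:avg} with $x(0)=z(0)\in K$ exist on $[0,T]$ and stay within $O(\epsilon)$ of their initial point. Moreover,
\begin{equation}\label{eq:period}
|x(T)-z(T)|=O(\epsilon^{r+1}+\epsilon/\omega).
\end{equation}
The bounds are uniform on $K$, and the term $\epsilon/\omega$ can be omitted if $b_0=0$.
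\end{proposition}

\begin{proof}
Put $\Lambda=\Lambda_1+\dots+\Lambda_r$. In the time $\tau$, the two systems have right-hand sides $F=A+b_0/\omega$ and $F=\Lambda+b_0/\omega$. Both are $O(\epsilon)$, since $\Lambda_q=O(\epsilon^q)$ and $1/\omega\le\epsilon$ for $\omega\ge1$. Working in a compact neighborhood of $K$ gives the first assertion.

Let $y(\tau)$ be either solution. Start with a coordinate function $\phi$ and apply the identity
\[
\phi(y(\tau))=\phi(y(0))+\int_0^\tau(F(s)\phi)(y(s))\,ds
\]
$r+1$ times, each time to the preceding integrand. This gives
\[
\phi(y(T'))=\sum_{q=0}^r\bigl(S_q^F(T')\phi\bigr)(y(0))+O(\epsilon^{r+1}),
\]
where $S_q^F$ is defined by \eqref{eq:S} with $F$ in place of $A$. For both systems the drift contributes $T'b_0/\omega$ to $S_1^F(T')$, and $O(\epsilon/\omega)$ to each later term. Without these contributions, the two operator sums are
\[
\sum_{q=0}^rS_q(T')\qquad\text{and}\qquad\sum_{q=0}^r\frac{(T'\Lambda)^q}{q!}.
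\]
Exponentiating \eqref{eq:log} shows that they have the same terms of degree at most $r$ in the $\epsilon_i$. Hence they differ by $O(\epsilon^{r+1})$.
\end{proof}

\section{Higher-order Lie bracket approximation}\label{sec:lbs}

To write the coefficients of \cite{PE} compactly, let $\langle g\rangle=\frac1{T'}\int_0^{T'}g\,d\tau$ and
\[
U_i(\tau)=\int_0^\tau a_i\,ds,\qquad
\gamma_{ij}=a_jU_i-a_iU_j,\qquad
\Gamma_{ij}(\tau)=\int_0^\tau\gamma_{ij}\,ds .
\]
The indices $i,j,h,l$ run over $1,\dots,m$ and stand for $j_1,j_2,j_3,j_4$ of \cite{PE}. We keep the names $\nu$, $\beta$ and $\alpha$ used there.

\begin{theorem}[{\cite[Theorem 4]{PE}}]\label{thm:main}
Assume A1--A2. For every $\omega>0$ and $r=1,\dots,4$, the $r$-order averaging \eqref{eq:avg} of system \eqref{eq:sys} is the LBS of order $r-1$
\begin{equation}\label{eq:lbs}
\dot z=b_0(z)+\sum_{q=1}^rL_q(z),
\end{equation}
where $L_1=0$ and
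\begin{align*}
L_2&=\sum_{i<j}\nu_{ij}\,[b_i,b_j],\\
L_3&=\sum_{i<j}\sum_h\nu_{ijh}\,[b_h,[b_i,b_j]],\\
L_4&=\sum_{i<j}\sum_{h<l}\beta_{1,ijhl}\,[[b_i,b_j],[b_h,b_l]]
+\sum_{i<j}\sum_{h,l}\beta_{2,ijhl}\,[[[b_i,b_j],b_h],b_l].
\end{align*}
The coefficients are
\begin{align*}
\nu_{ij}&=\tfrac12\,\omega^{p_i+p_j-1}\langle\gamma_{ij}\rangle,&
\beta_{1,ijhl}&=\tfrac1{12}\,\omega^{p_i+p_j+p_h+p_l-3}\langle\alpha_5\rangle,\\
\nu_{ijh}&=\tfrac13\,\omega^{p_i+p_j+p_h-2}\langle U_h\gamma_{ij}\rangle,&
\beta_{2,ijhl}&=\tfrac1{12}\,\omega^{p_i+p_j+p_h+p_l-3}\langle\alpha_8-\alpha_{10}\rangle,
\end{align*}
where, with the indices $ijhl$ suppressed on the left,
\begin{align*}
\alpha_5(\tau)&=\int_0^\tau\bigl(a_l(\tau)a_h(s)-a_h(\tau)a_l(s)\bigr)\Gamma_{ij}(s)\,ds,\\
\alpha_8(\tau)&=a_l(\tau)\int_0^\tau\Gamma_{ij}(s)\,a_h(s)\,ds,\\
\alpha_{10}(\tau)&=a_h(\tau)\int_0^\tau\gamma_{ij}(s)\,U_l(s)\,ds .
\end{align*}
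\end{theorem}

\noindent\textit{See Appendix~\ref{app} for the proof.}

\begin{remark}
The statement in \cite{PE} also assumes the conclusions of Lemma 1 and Proposition 4 of that paper, which concern an auxiliary exponent $p^*$ and a time horizon. Neither is needed here.
\end{remark}

Theorem~\ref{thm:main} and Lemma~\ref{lem:main} together give a shorter form of the LBS.

\begin{corollary}\label{cor:short}
Under A1--A2, for $q=2,3,4$,
\begin{equation}\label{eq:short}
L_q=\frac{\omega}{qT'}\int_{0\le\tau_1\le\dots\le\tau_q\le T'}
[\cdots[A(\tau_1),A(\tau_2)],\dots,A(\tau_q)]\,d\tau_1\cdots d\tau_q .
\end{equation}
In particular, $\alpha_5$ and $\alpha_{10}$ need not be computed:
\[
L_4=\frac14\sum_{i<j}\sum_{h,l}\omega^{p_i+p_j+p_h+p_l-3}\langle\alpha_8\rangle\,[[[b_i,b_j],b_h],b_l].
\]
\end{corollary}

\subsection{Approximation of trajectories}

\begin{corollary}\label{cor:traj}
Assume A1--A2 and let $1\le r\le4$. Let $K'\subset\mathbb D$ be a compact neighborhood of a compact set $K$, and let $\ell=\ell(\omega)$ be a Lipschitz constant on $K'$ of the right-hand side of \eqref{eq:lbs}. Suppose that $t_f=t_f(\omega)>0$ satisfies
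\[
d:=\epsilon+t_f\,e^{\ell t_f}\bigl(\omega\epsilon^{r+1}+\epsilon\bigr)\longrightarrow0
\qquad(\omega\to\infty).
\]
If $z(t)\in K$ on $[0,t_f]$ and $x(0)=z(0)$, then for large $\omega$ the solution $x$ exists on $[0,t_f]$, and $|x(t)-z(t)|=O(d)$ there.
\end{corollary}

\begin{proof}
Choose $\rho>0$ such that $K'$ contains the closed $2\rho$-neighborhood of $K$, and put $\delta_N=|x(NT)-z(NT)|$. Suppose that $\delta_N\le\rho$ and $(N+1)T\le t_f$. For large $\omega$, the solution of \eqref{eq:lbs} restarted from $x(NT)$ stays in $K'$ for one period. Periodicity, Proposition~\ref{prop:period} on $K'$, and Gronwall's inequality give
\[
\delta_{N+1}\le e^{\ell T}\delta_N+c\,(\epsilon^{r+1}+\epsilon/\omega),
\]
with $c$ independent of $N$ and $\omega$. There are at most $\omega t_f/T'$ steps and $\delta_0=0$, so iteration gives $\delta_{N+1}\le cd/T'$. For large $\omega$ this is at most $\rho$, which closes the induction. Within a period, both solutions move by $O(\epsilon)$.
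\end{proof}

\begin{remark}\label{rem:horizon}
The condition on $d$ holds in two useful cases.
\begin{itemize}
\item One can always take $\ell=O(1+\omega\epsilon^2)$. For $t_f=1/(\omega\epsilon)$ this gives $d=O(\epsilon)$. The corresponding horizon $\tau\le1/\epsilon$ contains those of \cite[Proposition 4]{PE}.
\item For fixed $t_f$, it suffices that $\ell$ stays bounded and $\max_ip_i<r/(r+1)$. This threshold also appears in \cite[Proposition 5]{PE}.
\end{itemize}
\end{remark}

\subsection{Examples}

\textbf{Example 1.} We check \eqref{eq:short} against an exact solution. In $\mathbb R^2$ take $b_0=0$, $b_1=(1,0)$, $b_2=(0,x_1^3)$, $a_1=\cos\tau$, $a_2=\sin3\tau$ and $p_1=p_2=3/4$. The recursion \eqref{eq:W} and integration by parts give
\[
L_q=\frac{\omega\epsilon^q}{(q-1)!}\,\langle\sin^{q-1}\!\tau\,\sin3\tau\rangle\,
\bigl(0,\ \partial_{x_1}^{\,q-1}x_1^3\bigr),\qquad q=2,3,4.
\]
Thus $L_2=L_3=0$ and $L_4=(0,-1/8)$. The exact solution from the origin has $x_1=\epsilon\sin\omega t$ and $\dot x_2=\sin^3(\omega t)\sin(3\omega t)$. Hence $x_2(t)=-t/8+O(1/\omega)$, in agreement with $L_4$.

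For $r=3$, however, the LBS solution stays at the origin. So the strict inequality in Remark~\ref{rem:horizon} cannot be dropped. In particular, the fixed-horizon convergence stated for every $r$ in \cite[Corollary 1]{PE} needs an additional hypothesis. This does not affect Theorem~\ref{thm:main}.

\medskip\noindent
\textbf{Example 2.} The drift term in \eqref{eq:period} is sharp. Take $m=1$, $b_0=(0,x_1)$, $b_1=(1,0)$ and $a_1=\sin\tau$, and start at the origin. All $L_q$ vanish, so $z\equiv0$. On the other hand, $x_1=\epsilon(1-\cos\omega t)$ and $x_2(T)=2\pi\epsilon/\omega$. Leaving $b_0$ unchanged is therefore part of the definition of averaging, here as in \cite{PE}. The logarithm of the full system \eqref{eq:fast} would also contain brackets with $b_0$.

\section{Conclusion}
For smooth vector fields and bounded periodic inputs of zero mean, the first four averaging terms of \eqref{eq:sys} all come from the recursion $W_{q+1}=\int[W_q,A]$, through the rule $\Lambda_q=W_q(T')/(qT')$. This rule follows from one differentiation of the Volterra series. It proves the theorem of Pokhrel and Eisa without the general theory of the chronological logarithm, and it shortens the formula for their third-order LBS.

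\appendix
\numberwithin{equation}{section}
\section{Appendix: Proof of Theorem~\ref{thm:main}}\label{app}

By Lemma~\ref{lem:main}, it suffices to show that $L_q=\omega W_q(T')/(qT')$ for $q\le4$. Write $B=W_1=\sum_i\epsilon_iU_ib_i$ and $C=W_2$, so that
\[
B'=A,\qquad C'=[B,A],\qquad B(0)=B(T')=0 .
\]
Since the bracket is bilinear and antisymmetric,
\begin{equation}\label{eq:expand}
\begin{gathered}
{}[B,A]=\sum_{i<j}\epsilon_i\epsilon_j\gamma_{ij}\,[b_i,b_j],\qquad
C=\sum_{i<j}\epsilon_i\epsilon_j\Gamma_{ij}\,[b_i,b_j],\\
{}[A(s),A(\tau)]=\sum_{h<l}\epsilon_h\epsilon_l\bigl(a_l(\tau)a_h(s)-a_h(\tau)a_l(s)\bigr)[b_h,b_l].
\end{gathered}
\end{equation}
The powers of $\omega$ in the theorem are $\omega\epsilon_i\epsilon_j$, $\omega\epsilon_i\epsilon_j\epsilon_h$ and $\omega\epsilon_i\epsilon_j\epsilon_h\epsilon_l$. Below, single integrals are over $[0,T']$ and double integrals are over $0\le s\le\tau\le T'$.

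\medskip\noindent
\textbf{For $q=1,2$.} We have $W_1(T')=0$. Also $\omega C(T')/(2T')=L_2$ by \eqref{eq:expand}.

\medskip\noindent
\textbf{For $q=3$.} Integration by parts gives
\[
W_3(T')=\int[C,B']=-\int[C',B]=\int[B,[B,A]].
\]
By \eqref{eq:expand}, this equals $3T'L_3/\omega$.

\medskip\noindent
\textbf{For $q=4$.} By \eqref{eq:expand}, $12T'L_4/\omega=I_5+I_8-I_{10}$, where the following double integrals collect the terms with $\alpha_5$, $\alpha_8$ and $\alpha_{10}$, respectively. In each one we integrate first in $\tau$, using $\int_s^{T'}A(\tau)\,d\tau=-B(s)$:
\begin{alignat*}{2}
I_5&=\iint[C(s),[A(s),A(\tau)]]&&=\int[C,[B,A]],\\
I_8&=\iint[[C(s),A(s)],A(\tau)]&&=\int[B,[C,A]],\\
I_{10}&=\iint[[[B(s),A(s)],A(\tau)],B(s)]&&=-\int[B,[B,[B,A]]].
\end{alignat*}
By \eqref{eq:W}, $I_8=W_4(T')$. The product rule and the Jacobi identity give
\begin{align*}
[B,[B,C]]'&=[A,[B,C]]+[B,[A,C]]+[B,[B,[B,A]]]\\
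&=[C,[B,A]]-2[B,[C,A]]+[B,[B,[B,A]]].
\end{align*}
The left side integrates to zero, because $B(0)=B(T')=0$. Hence $I_5-I_{10}=2I_8$, and so $12T'L_4/\omega=3W_4(T')$. This is $L_4=\omega W_4(T')/(4T')$. \qed

\begin{thebibliography}{99}\small

\bibitem{KJ} J. Kurzweil and J. Jarn\'ik, ``Limit processes in ordinary differential equations,'' \emph{Z. Angew. Math. Phys.}, vol.~38, 1987.

\bibitem{SL} H. J. Sussmann and W. Liu, ``Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories,'' in \emph{Proc. IEEE Conf. on Decision and Control}, 1991.

\bibitem{Durr} H.-B. D\"urr, M. S. Stankovi\'c, C. Ebenbauer, and K. H. Johansson, ``Lie bracket approximation of extremum seeking systems,'' \emph{Automatica}, vol.~49, 2013.

\bibitem{Labar} C. Labar, E. Garone, M. Kinnaert, and C. Ebenbauer, ``Newton-based extremum seeking: A second-order Lie bracket approximation approach,'' \emph{Automatica}, vol.~105, 2019.

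\bibitem{PE} S. Pokhrel and S. A. Eisa, ``Higher-order Lie bracket approximation and averaging of control-affine systems with application to extremum seeking,'' \emph{Automatica}, vol.~188, 112950, 2026. arXiv:2310.07092.

\bibitem{GE} V. Grushkovskaya and S. A. Eisa, ``Extremum seeking with exponential convergence via high-order Lie bracket approximations,'' arXiv:2605.23029, 2026.

\bibitem{AES} H. Abdelfattah, S. A. Eisa, and P. Stechlinski, ``Nonsmooth higher-order averaging theory with application to extremum seeking optimization and control,'' arXiv:2606.00969, 2026.

\bibitem{Sarychev} A. V. Sarychev, ``Lie- and chronologico-algebraic tools for studying stability of time-varying systems,'' \emph{Systems Control Lett.}, vol.~43, 2001.

\bibitem{Vela} P. A. Vela and J. W. Burdick, ``A general averaging theory via series expansions,'' in \emph{Proc. American Control Conf.}, 2003.

\bibitem{Magnus} W. Magnus, ``On the exponential solution of differential equations for a linear operator,'' \emph{Comm. Pure Appl. Math.}, vol.~7, pp.~649--673, 1954.

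\bibitem{AG} A. A. Agrachev and R. V. Gamkrelidze, ``The exponential representation of flows and the chronological calculus,'' \emph{Mat. Sb.}, vol.~107, 1978.

\bibitem{MS} A. Murua and J. M. Sanz-Serna, ``Vibrational resonance: a study with high-order word-series averaging,'' arXiv:1604.01215, 2016.

\bibitem{CCM} F. Casas, P. Chartier, and A. Murua, ``Continuous changes of variables and the Magnus expansion,'' \emph{J. Phys. Commun.}, vol.~3, 095014, 2019.

\bibitem{BLM} K. Beauchard, J. Le Borgne, and F. Marbach, ``On expansions for nonlinear systems: Error estimates and convergence issues,'' \emph{C. R. Math.}, vol.~361, pp.~97--189, 2023.

\bibitem{ACC} A. Arnal, F. Casas, and C. Chiralt, ``A general formula for the Magnus expansion in terms of iterated integrals of right-nested commutators,'' arXiv:1710.10851, 2017.

\bibitem{EM} K. Ebrahimi-Fard and D. Manchon, ``A Magnus- and Fer-type formula in dendriform algebras,'' arXiv:0707.0607, 2007.

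\bibitem{Lam} C. S. Lam, ``Decomposition of time-ordered products and path-ordered exponentials,'' \emph{J. Math. Phys.}, vol.~39, pp.~5543--5558, 1998.

\bibitem{OR} J. A. Oteo and J. Ros, ``From time-ordered products to Magnus expansion,'' \emph{J. Math. Phys.}, vol.~41, pp.~3268--3277, 2000.

\bibitem{EGP} K. Ebrahimi-Fard, J. M. Gracia-Bond\'ia, and F. Patras, ``Rota--Baxter algebras and new combinatorial identities,'' \emph{Lett. Math. Phys.}, vol.~81, 2007. arXiv:math/0701031.

\bibitem{GKLLRT} I. M. Gelfand, D. Krob, A. Lascoux, B. Leclerc, V. S. Retakh, and J.-Y. Thibon, ``Noncommutative symmetric functions,'' \emph{Adv. Math.}, vol.~112, pp.~218--348, 1995.

\bibitem{Wilcox} R. M. Wilcox, ``Exponential operators and parameter differentiation in quantum physics,'' \emph{J. Math. Phys.}, vol.~8, 1967.

\bibitem{Maggia} M. Maggia, S. A. Eisa, and H. E. Taha, ``On higher-order averaging of time-periodic systems: reconciliation of two averaging techniques,'' \emph{Nonlinear Dynamics}, vol.~99, 2020.

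\end{thebibliography}
\end{document}
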